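\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,bm}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prp}{Proposition}[section]
\numberwithin{equation}{section}
\def\A{{\bm A}}\def\B{{\bm B}}\def\F{{\bm F}}\def\H{{\bm H}}\def\I{{\bm I}}
\def\N{{\bm N}}\def\O{{\bm O}}\def\P{{\bm P}}\def\Q{{\bm Q}}\def\S{{\bm S}}
\def\U{{\bm U}}\def\W{{\bm W}}\def\X{{\bm X}}\def\Z{{\bm Z}}\def\h{{\bm h}}
\def\bde{{\bm\delta}}\def\bSi{{\bm\Sigma}}\def\bOm{{\bm\Omega}}\def\bTh{{\bm\Theta}}
\def\la{\lambda}\def\be{\beta}\def\ep{\varepsilon}\def\Wc{{\cal W}}
\def\tr{{\rm tr}\,}\def\diag{{\rm diag}}
\newcommand{\qed}{\hfill\rule{7pt}{7pt}\par\medskip}
\newcommand{\pf}{\noindent{\bf Proof.}\ \ }
\begin{document}

\title{Exact dominance thresholds for an empirical Bayes estimator of a high-dimensional covariance matrix under the Stein loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

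\begin{abstract}
A normal covariance matrix of order $p$ is to be estimated from $n<p$ observations under the Stein loss. Tsukuma (2016) showed that a ridge-type empirical Bayes estimator with tuning parameter $b\in(0,n)$ is improved by deleting the ridge on the span of the data, provided that $p>4(n+1)/3$ and $b$ is large enough. For $p\geq25$, $n\geq2$ and constant $b$, we determine exactly when either estimator dominates the other. There are two thresholds, between which the risks cross, and the upper one is determined by the risks at the identity matrix. We also give an explicit sufficient condition for every $p>n$. It is asymptotically necessary when $n/p$ has a positive limit, and every $b\geq0.74n$ satisfies it. Singular covariance matrices and data-dependent tuning parameters are treated as well.

\par\vspace{3mm}\noindent
{\it AMS subject classifications:} Primary 62H12; secondary 62C12, 62C15.

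\par\vspace{2mm}\noindent
{\it Key words and phrases:} Empirical Bayes method, inadmissibility, least favorable parameter, Marchenko--Pastur law, singular Wishart distribution, Stein--Haff identity.
\end{abstract}

\section{Introduction}

Let $\S\sim\Wc_p(n,\bSi)$, where $p>n\geq2$ and $\bSi$ is unknown and positive definite. We compare estimators $\bde$ of $\bSi$ by their risks under the Stein loss
$$
L(\bde,\bSi)=\tr\bSi^{-1}\bde-\log\det(\bSi^{-1}\bde)-p.
$$
Let $\ell_1>\cdots>\ell_n$ be the nonzero eigenvalues of $\S$, and let $\H$ be a $p\times n$ matrix of corresponding orthonormal eigenvectors. For $0<b<n$, define $\la_b>0$ by $\sum_i\la_b/(\ell_i+\la_b)=b$. The estimators of interest are the empirical Bayes estimator and its shrinkage version,
$$
\bde^{EB}(b)=p^{-1}(\S+\la_b\I_p),\qquad
\bde^{SH}(b)=\bde^{EB}(b)-p^{-1}\la_b\H\H^t .
$$

For $n\geq p$, dominance results under the Stein loss go back to James and Stein (1961), Haff (1980) and Dey and Srinivasan (1985). For singular $\S$, Konno (2009) and Ch\'etelat and Wells (2016) worked with quadratic losses, and Ledoit and Wolf (2018) took an asymptotic approach. The two estimators above are due to Tsukuma (2016), whose results we cite with the numbering of the June 2015 arXiv version. Put $c=(n+1)/p$. His Proposition 3.1 says that $\bde^{SH}(b)$ dominates $\bde^{EB}(b)$ if
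\begin{equation}\label{old}
c<\frac34\qquad\text{and}\qquad \frac bn\geq\frac{6c}{3+2c}.
\end{equation}
There $b$ may depend on the data if it is bounded away from $n$ and $\sum_i\partial b/\partial\ell_i\geq0$. His Proposition 3.3 gives the reverse dominance if $b<1$ and $b/(1-b)\leq2(n-1)/(p-n+1)$, and his Proposition 3.4 allows $\bSi$ to be singular. Haddouche and Lu (2021) obtained a condition with the latter constant for a family of Haff-type estimators.

These conditions come from pointwise bounds on an unbiased estimator of risk, and they are only sufficient. We know of no later weakening of (\ref{old}) and of no necessary condition. In particular, (\ref{old}) says nothing when $p\leq4(n+1)/3$.

We show that, for $p\geq25$, there are numbers $b_L<b_U$ such that for constant $b$
\begin{align*}
\bde^{EB}(b)\text{ dominates }\bde^{SH}(b)&\iff b\leq b_L,\\
\bde^{SH}(b)\text{ dominates }\bde^{EB}(b)&\iff b\geq b_U.
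\end{align*}
The main step is to prove that, for $b\geq b_U$, the risk reduction is smallest at $\bSi=\I_p$.

Section \ref{sec2} expresses the risk difference in a form common to all orderings of $n$, $p$ and the rank of $\bSi$, and derives inequalities for $\la_b$. Section \ref{sec3} proves the two equivalences. It then gives an explicit, asymptotically sharp replacement for (\ref{old}) that holds for all $p>n$, and extends it to data-dependent $b$. Section \ref{sec4} describes what remains open.

\section{A unified analysis of the risk difference}\label{sec2}

\subsection{Preliminaries}

We use the general model of Tsukuma (2016). Let $\S=\X\X^t$ with $\X=\B\Z$, where $\B$ is an unknown $p\times r$ matrix of known rank $r$ and $\Z$ is an $r\times n$ matrix of independent standard normal variables. Thus $\bSi=\B\B^t$. Put
$$
q=\min(n,r),\qquad m=\max(n,r),
$$
and assume throughout that $q\geq2$. In the setting of the Introduction, $q=n$ and $m=p$. The loss is $\tr\bSi^+\bde-\log\pi(\bSi^+\bde)-r$, where $\bSi^+$ is the Moore--Penrose inverse and $\pi$ is the product of the positive eigenvalues.

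Define $\ell_i$, $\H$ and $\la_b$ as before from the $q$ nonzero eigenvalues of $\S$, now with $0<b<q$. Let
$$
\bde^{EB}(b)=\begin{cases}m^{-1}(\S+\la_b\H\H^t)&(n\geq r),\\ m^{-1}(\S+\la_b\I_p)&(n<r),\end{cases}
\qquad \bde^{SH}(b)=\bde^{EB}(b)-\frac{\la_b}m\H\H^t .
$$
We write $\Delta(b,\bSi)$ for the risk of $\bde^{EB}(b)$ minus that of $\bde^{SH}(b)$, and abbreviate
$$
\be=\frac bq,\quad x=\frac{\be}{1-\be},\quad c=\frac{q+1}m,\quad \nu=q+1-\frac2q,\quad a=\nu(1-\be),\quad \rho=\min\Big(1,\frac1b\Big).
$$
Monotonicity and Jensen's inequality give $x\ell_q\leq\la_b\leq x\,\tr\S/q$. Since $E|\log\ell_i|<\infty$, both risks are finite. The same holds for a data-dependent $b$ bounded away from $0$ and $q$.

The first lemma is a standard consequence of the polar decomposition.

\begin{lem}\label{red}
We can write $\S=\Q\A\Q^t$, where $\Q^t\Q=\I_q$ and, given $\Q$, $\A\sim\Wc_q(m,\bOm)$ with $\bOm^{-1}=\Q^t\bSi^+\Q$. The eigenvalues of $\bOm$ are those of $\P^t\B^t\B\P$, where $\P=\I_r$ if $n\geq r$, and $\P$ is a uniformly distributed $r\times q$ matrix with orthonormal columns if $n<r$.
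\end{lem}

\pf We have $\Z\Z^t=\P\W\P^t$ with $\W\sim\Wc_q(m,\I_q)$ independent of $\P$. For $n<r$ this follows from $\Z=\P(\Z^t\Z)^{1/2}$. Take the QR decomposition $\B\P=\Q\F$, and set $\A=\F\W\F^t$ and $\bOm=\F\F^t$. From $\B^t\bSi^+\B=\I_r$ we get $\F^t\Q^t\bSi^+\Q\F=\I_q$, which is the formula for $\bOm^{-1}$. Finally, $\F^t\F=\P^t\B^t\B\P$. \qed

Regard $\la_b=\la_b(\A)$ as a function of a positive definite $q\times q$ matrix, and put $G_b(\A)=\log\det(\I_q+\la_b\A^{-1})$. Both estimators leave the range of $\bSi$ invariant. Their eigenvalues there are $(\ell_i+\la_b)/m$ and $\ell_i/m$, respectively, together with $r-q$ copies of $\la_b/m$. Hence the difference of the losses is
\begin{equation}\label{Psi}
\Psi_b=\frac{\theta}{m}\la_b(\A)-G_b(\A),\qquad \theta=\tr\bOm^{-1}.
\end{equation}
From now on $\W\sim\Wc_q(m,\I_q)$. For positive definite $\bTh$ with $\tr\bTh=q$, put $\W_{\bTh}=\W^{1/2}\bTh^{-1}\W^{1/2}$ and
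$$
D(b,\bTh)=E\Big[\frac qm\la_b(\W_{\bTh})-G_b(\W_{\bTh})\Big].
$$
This depends on $\bTh$ only through its eigenvalues. Since (\ref{Psi}) is unchanged when $\A$ and $\bOm$ are multiplied by the same scalar, we have for constant $b$
\begin{equation}\label{mix}
\Delta(b,\bSi)=E[D(b,q\bOm^{-1}/\theta)].
\end{equation}

We use the Stein--Haff identity in the following form; see Sheena (1995) or Tsukuma (2016, Lemma 2.3).

\begin{lem}\label{SH}
Let $\A\sim\Wc_q(m,\bOm)$ have eigenvalues $\ell_1>\cdots>\ell_q$ and unit eigenvectors $\h_i$. Let the $\phi_i$ be locally Lipschitz functions of the eigenvalues, with $\phi_i/\ell_i$ and $\partial\phi_i/\partial\ell_i$ bounded. Then
$$
E\sum_i\phi_i\,\h_i^t\bOm^{-1}\h_i=E\sum_i\Big\{(m-q-1)\frac{\phi_i}{\ell_i}+2\frac{\partial\phi_i}{\partial\ell_i}+2\sum_{j>i}\frac{\phi_i-\phi_j}{\ell_i-\ell_j}\Big\}.
$$
\end{lem}

\subsection{Inequalities for the ridge parameter}

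Write $\la=\la_b(\A)$ and
$$
u_i=\frac{\la}{\ell_i+\la},\quad v_i=u_i(1-u_i),\quad s_k=\sum_iu_i^k,\quad V=\sum_iv_i=b-s_2,\quad T=\sum_i\frac{u_i}{1-u_i}.
$$
Implicit differentiation gives
\begin{equation}\label{der}
\frac{\partial\la}{\partial\ell_i}=\frac{u_i^2}V,\qquad \frac{\partial\la}{\partial b}=\frac\la V,\qquad \frac{\partial G_b}{\partial b}=\frac bV .
\end{equation}
The convex function $\tau\mapsto\log\det(\I_q+e^\tau\A^{-1})-b\tau$ is minimized at $\tau=\log\la$. So for every $\la^*>0$,
\begin{equation}\label{var}
G_b(\A)\leq b\log\{\la_b(\A)/\la^*\}+\log\det(\I_q+\la^*\A^{-1}).
\end{equation}

Let $\O$ be a Haar orthogonal matrix of order $q$, independent of $\W$, and let $E_O$ denote expectation over $\O$ alone.

\begin{lem}\label{conc}
The ratio $\gamma=\la_b(\W_{\O\bTh\O^t})/\la_b(\W)$ satisfies
$$
0\leq E_O[\log\gamma]\leq\log(\tr\bTh^{-1}/q).
$$
\end{lem}

\pf A positive function that is homogeneous of degree one is concave if the set where it is at least one is convex. Now $\la_b(\A)\geq1$ means $\tr(\I_q+\A)^{-1}\leq b$, and $1/\la_b(\A)\geq1$ means $\tr(\I_q+\A^{-1})^{-1}\leq q-b$. Hence $\la_b$ is concave in $\A$ and $1/\la_b$ is concave in $\A^{-1}$. This gives $E_O[\gamma]\leq\tr\bTh^{-1}/q$ and $E_O[1/\gamma]\leq1$. Apply Jensen's inequality to the logarithm. \qed

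We also need three scale-invariant quantities:
$$
z=\frac{q\la}{x\,\tr\A}\in(0,1],\qquad \xi=\frac{\sum_iu_iv_i}{V},\qquad \alpha=q-b+\frac1b\Big(V-\frac{2\sum_iv_i^2}V\Big).
$$

\begin{lem}\label{ineq}
Let $C=3-5\be$ for $\be\leq1/2$, and $C=1-\be+2(2\be-1)/q$ for $\be>1/2$. Then
\begin{itemize}
\item[\rm(1)] $b(1-\be)z\leq V\leq b(1-\be)$;
\item[\rm(2)] $0\leq\xi-\be z\leq b\rho(1-z)$;
\item[\rm(3)] $a-C(1-z)\leq\alpha\leq a$.
\end{itemize}
\end{lem}

\pf Let $M_k=\sum_i\ell_iu_i^k$. By the Cauchy--Schwarz inequality, $M_{k+1}/M_k$ is nondecreasing in $k$. From $\ell_iu_i=\la(1-u_i)$ we find
$$
\frac{M_1}{M_0}=\be z,\qquad \frac{M_2}{M_1}=\frac V{q-b},\qquad \frac{M_3}{M_2}=\xi .
$$
This proves the lower bounds in (1) and (2). The upper bound in (1) is $s_2\geq b^2/q$.

Since $s_2^2\leq bs_3$, we have $\xi=(s_2-s_3)/(b-s_2)\leq s_2/b$. By (1), $s_2/b=1-V/b\leq\be z+1-z$, which proves (2) for $b\geq1$. For $b<1$, let $u_*\leq\be$ be the harmonic mean of the $u_i$. Then $\be z=u_*(1-\be)/(1-u_*)\leq u_*$. Newton's inequalities for the elementary symmetric means $e_k$ of the $u_i$ give $e_2/e_1\geq e_q/e_{q-1}=u_*$. Therefore
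$$
b^2-s_2=q(q-1)e_2\geq q(q-1)\be u_*\geq b(b-\be)z .
$$
Thus $s_2/b\leq\be z+b(1-z)$, which completes (2).

The upper bound in (3) follows from $\sum_iv_i^2\geq V^2/q$ and (1). For the lower bound, average the inequality $v_i\leq\be(1-\be)+(1-2\be)(u_i-\be)$ with weights $v_i/V$. Together with (1), this yields
$$
\alpha\geq a-(1-\be)(1-z)-\frac2b(1-2\be)(\xi-\be).
$$
By (2), $-\be(1-z)\leq\xi-\be\leq b(1-z)$, and the claim follows. \qed

\subsection{Moment bounds in the spherical case}

The next lemma bounds the lower tail of $z$. Deriving such bounds from a Stein identity is a familiar idea; see Chatterjee (2007).

\begin{lem}\label{mom}
Let $\A=\W$ and $\mu=1-a/m$. Then $\mu\leq E[z]\leq1-a/(m+C)$. If $m-a-2\rho>0$, then also
$$
E\Big[\frac1z-1\Big]\leq\frac a{m-a-2\rho},\qquad
\sigma^2:=E\Big[\frac{(\mu-z)_+^2}{\mu z}\Big]\leq\frac{2\rho a}{m(m-a-2\rho)}.
$$
\end{lem}

\pf By (\ref{der}), the functions $\ell_iu_i$ have partial derivatives $u_i^2+v_i^2/V$. Their divided differences are $u_iu_j$. So for $\phi_i=\ell_iu_if$, with $f$ a scalar function, the integrand on the right side of Lemma \ref{SH} is
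\begin{equation}\label{field}
b(m-\alpha)f+2\sum_i\ell_iu_i\frac{\partial f}{\partial\ell_i}.
\end{equation}
Take $f=f(z)$ Lipschitz. We have $\sum_i\ell_iu_i\,\partial\log\la/\partial\ell_i=\xi$ and $\sum_i\ell_iu_i=\be z\,\tr\W$. Moreover $\tr\W\sim\chi^2_{mq}$ is independent of $\W/\tr\W$. Hence
$$
E[(m-\alpha-mz)f(z)]=-\frac2bE[z(\xi-\be z)f'(z)].
$$
The choice $f=1$ and Lemma \ref{ineq}(3) give the bounds on $E[z]$. For nonnegative nonincreasing $f$, Lemma \ref{ineq} gives
$$
mE[(\mu-z)f(z)]\leq2\rho E[z(1-z)|f'(z)|].
$$
For $f=\min(1/z,M)$ with $M>1$, we have $zf\leq1$ and $z(1-z)|f'|\leq f-1$. Thus $(m-a-2\rho)E[f-1]\leq a$. For $f=\min\{(\mu/z-1)_+,M\}$, the right side is at most $2\rho\mu E[1/z-1]$. Let $M\to\infty$ in both cases. \qed

\section{Dominance results}\label{sec3}

\subsection{Necessary and sufficient conditions}

In this subsection and the next, $b$ is a constant. Our main result is the following.

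\begin{prp}\label{main}
Let $m\geq25$. Then $D(b,\I_q)$ has exactly one zero $b_U$ in $(0,q)$, and $\bde^{SH}(b)$ dominates $\bde^{EB}(b)$ if and only if $b\geq b_U$. For such $b$,
$$
\Delta(b,\bSi)\geq D(b,\I_q)\geq0,
$$
and the first inequality is strict unless all nonzero eigenvalues of $\bSi$ are equal.
\end{prp}

The proof uses two lemmas. In it, $z$ and $V$ are evaluated at $\W$, and we put
$$
y=z/(1-\be),\qquad \eta=\{\log(\mu/z)\}_+ .
$$
Since $q\la_b(\W)/m=by\,\tr\W/(mq)$, the factor $q\la_b(\W)/m$ may be replaced by $by$ in any expectation where it multiplies a scale-invariant function of $\W$. If $a\leq2m\be/3$, then $\log\{\mu/(1-\be)\}\geq\be/3$. Using also $(\log s)^2\leq(1-s)^2/s$, we get in that case
\begin{equation}\label{eta}
\log y\geq\be/3-\eta,\qquad E[\eta^2]\leq\sigma^2 .
\end{equation}

\begin{lem}\label{lf}
Suppose that $a\leq2m\be/3$ and
\begin{equation}\label{cond}
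\sigma^2\Big\{\frac{5(q-1)}3+\frac3{2\be}\Big\}<\be .
\end{equation}
Then $D(b,\bTh)>D(b,\I_q)$ for every $\bTh\neq\I_q$.
\end{lem}

\pf Let $\N=\O\bTh\O^t-\I_q$ and $\ep=\{(q-1)\tr\N^2/q\}^{1/2}>0$. Since $\tr\N=0$, the eigenvalues of $\N$ lie in $[-\ep,\ep]$. Put $t=\log(\tr\bTh^{-1}/q)>0$. From $(1+s)^{-1}=1-s+s^2/(1+s)$ we obtain
\begin{equation}\label{t}
t\leq\frac{\ep^2}{(q-1)(1-\ep)}\qquad\text{if }\ep<1 .
\end{equation}
Let $w=E_O[\log\gamma]$. This is a scale-invariant function of $\W$, and $0\leq w\leq t$ by Lemma \ref{conc}. Let $\U=\la(\W+\la\I_q)^{-1}$ with $\la=\la_b(\W)$. Taking $\la^*=\la$ in (\ref{var}) gives
$$
G_b(\W_{\O\bTh\O^t})\leq G_b(\W)+b\log\gamma+\log\det(\I_q+\U\N).
$$
As $E_O[\gamma]\geq e^w$, it follows that
\begin{equation}\label{split}
D(b,\bTh)-D(b,\I_q)\geq bE[y(e^w-1)-w]-E[\log\det(\I_q+\U\N)].
\end{equation}

The first term can be negative only through the lower tail of $y$. By (\ref{eta}) and $w\geq w^2/t$,
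\begin{align}
y(e^w-1)-w&=\int_0^w(ye^s-1)\,ds\geq w\log y+\frac{w^2}2\nonumber\\
&\geq-\eta w+\frac{w^2}2\Big(1+\frac{2\be}{3t}\Big)\geq-\frac{\eta^2}{2\{1+2\be/(3t)\}}.\label{loss}
\end{align}

For the second term we use the Pad\'e bound of Tsukuma (2016, Lemma 3.3),
\begin{equation}\label{pade}
\log(1+s)\leq s-\frac{s^2}{2(1+2s/3)} .
\end{equation}
It holds for all $s>-1$, because the derivative of the right side minus the left has the sign of $s$. The eigenvalues of $\U^{1/2}\N\U^{1/2}$ lie in $(-1,\ep]$, and $E_O[\tr\U\N]=0$. Hence
$$
-E_O[\log\det(\I_q+\U\N)]\geq\frac{E_O[\tr\U\N\U\N]}{2(1+2\ep/3)} .
$$
Put $\kappa=\tr\N^2/\{(q-1)(q+2)\}$ and work in an eigenbasis of $\U$. The fourth moments of the uniform distribution on the sphere give $E_O[N_{ii}^2]=2(1-1/q)\kappa$, and then $E_O[N_{ij}^2]=\kappa$ for $i\neq j$. Since $s_2\geq b^2/q$,
$$
E_O[\tr\U\N\U\N]=\kappa\{b^2+(1-2/q)s_2\}\geq\be^2\tr\N^2=\frac{b\be\ep^2}{q-1}.
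$$
Inserting this and (\ref{loss}) in (\ref{split}), we obtain
\begin{equation}\label{cmp}
\frac2b\{D(b,\bTh)-D(b,\I_q)\}\geq\frac{\be\ep^2}{(q-1)(1+2\ep/3)}-\frac{\sigma^2}{1+2\be/(3t)} .
\end{equation}

Let $J$ be the expression in braces in (\ref{cond}). By (\ref{t}) and the Cauchy--Schwarz inequality,
\begin{align*}
J\Big(1+\frac{2\be}{3t}\Big)\frac{\ep^2}{q-1}
&\geq J\Big\{\frac{\ep^2}{q-1}+\frac{2\be}3(1-\ep)_+\Big\}\\
&\geq\Big\{\sqrt{5/3}\,\ep+\sqrt{(1-\ep)_+}\Big\}^2\geq1+\frac{2\ep}3 .
\end{align*}
The last step is clear for $\ep\geq1$. For $\ep<1$ it holds because the cross term is at least $5\ep(1-\ep)/3$. Since $\sigma^2J<\be$, the right side of (\ref{cmp}) is positive. \qed

\begin{lem}\label{num}
If $m\geq25$ and $a\leq2m\be/3$, then $m-a-2\rho>12$, $\sigma^2\leq\be/9$, and {\rm(\ref{cond})} holds.
\end{lem}

\pf The hypothesis and $\nu\leq26m/25$ give
$$
\frac1\be\leq1+\frac{2m}{3\nu},\qquad a\leq\Big(\frac1\nu+\frac3{2m}\Big)^{-1}\leq\frac{13m}{32}.
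$$
Hence $m-a-2\rho>12$, and Lemma \ref{mom} gives $\sigma^2\leq4\rho\be/\{3(m-a-2\rho)\}\leq\be/9$. For (\ref{cond}) it then suffices that
\begin{equation}\label{suff}
\rho\Big\{\frac{20(q-1)}9+2+\frac2\be\Big\}+a<m .
\end{equation}
If $q\geq6$, then $\nu\geq20/3$. Using $\rho\leq1$ and $q\rho\leq1/\be$, we bound the left side by
$$
\frac{38}{9\be}+a\leq\frac{38}9\Big(1+\frac m{10}\Big)+\frac{13m}{32}<4.23+0.83m<m .
$$
If $q\leq5$, the bounds $\rho\leq1$ and $a\leq\nu$ reduce (\ref{suff}) to
$$
20(q-1)/9+4+\nu<25\{1-4/(3\nu)\}.
$$
For $q=2,3,4,5$, the left side is below $8.23$, $11.8$, $15.2$, $18.5$, and the right side is at least $8.33$, $15$, $17.5$, $19$, respectively. \qed

\noindent{\bf Proof of Proposition \ref{main}.}\ \
Let $b^\circ$ be the value of $b$ at which $x=3\nu/(2m)$. Then $a\leq2m\be/3$ if and only if $b\geq b^\circ$.

We first show that $D(b,\I_q)<0$ for $b\leq b^\circ$. By convexity, $G_b=-\sum_i\log(1-u_i)\geq q\log(1+x)$. Lemma \ref{mom} therefore gives
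$$
\frac{D(b,\I_q)}{qx}\leq\be g(\be)-\frac a{m+C},\qquad
g(\be)=\frac1\be\Big\{1-\frac{\log(1+x)}x\Big\}=\sum_{j\geq1}\frac{\be^{j-1}}{j(j+1)} .
$$
Since $a\geq2m\be/3$, it suffices to prove $(1+C/25)g(\be)<2/3$. The function $g$ is increasing and convex, with $g(0)=1/2$ and $g(1/2)=2-2\log2<0.615$. For $\be\leq1/2$ the product is thus at most $(1.12-0.2\be)(0.5+0.23\be)<0.64$. For $\be>1/2$ we have $1<x\leq3\nu/(2m)\leq1.56$. This forces $q\geq4$, so that $C\leq1/2$. Evaluation at $x=1.56$ gives $g(\be)<0.653$, and $1.02\times0.653<2/3$.

Now let $b\geq b^\circ$. By Lemmas \ref{ineq}(1), \ref{mom} and \ref{num}, $E[1/V]$ is locally bounded in $b$. So (\ref{der}) and Fubini's theorem show that $D(b,\I_q)$ is locally absolutely continuous, with derivative $D'=bE[(y-1)/V]$. By Lemma \ref{ineq}(1),
$$
(1-\be)D'\geq E[y-1]-E[(1-y)_+(1/z-1)].
$$
Here $(1-\be)E[y-1]\geq\be-a/m\geq\be/3$ and $(1-\be)(1/z-1)=(1-y)/y+\be$. Since $y\geq z/\mu$, we have $E[(1-y)_+^2/y]\leq\sigma^2$. By (\ref{eta}), $(1-y)_+\leq(\eta-\be/3)_+\leq3\eta^2/(4\be)$. Consequently
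$$
(1-\be)^2D'\geq\frac\be3-\frac74\sigma^2\geq\frac{5\be}{36}.
$$
Thus $D(b,\I_q)$ increases strictly to infinity on $[b^\circ,q)$, and it has a unique zero $b_U>b^\circ$.

If the nonzero eigenvalues of $\bSi$ are equal, then $\bOm$ is scalar and $\Delta(b,\bSi)=D(b,\I_q)$. This rules out dominance for $b<b_U$. For any other $\bSi$, the matrix $\P^t\B^t\B\P$ is nonscalar with positive probability, because $q\geq2$. For $b\geq b_U$, equation (\ref{mix}) and Lemmas \ref{lf} and \ref{num} then give $\Delta(b,\bSi)>D(b,\I_q)\geq0$. \qed

The reverse dominance can be characterized with no restriction on $m$.

\begin{prp}\label{rev}
Let $x_L$ be the positive root of $\log(1+s)=(m-q+1)s/m$, and let $b_L=x_L/(1+x_L)$. Then $\bde^{EB}(b)$ dominates $\bde^{SH}(b)$ if and only if $b\leq b_L$.
\end{prp}

\pf Sufficiency is Tsukuma's argument with the logarithm left unapproximated. If $b\leq b_L$, then $u_i\leq b<1$, so that $s_2/V\leq T\leq b/(1-b)\leq x_L$. Also $G_b>\log(1+T)$. Lemma \ref{SH} with $\phi_i=\la$ gives
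\begin{align*}
\Delta(b,\bSi)&=E\Big[\frac{(m-q-1)T+2s_2/V}m-G_b\Big]\\
&<E\Big[\frac{m-q+1}mT-\log(1+T)\Big]\leq0 .
\end{align*}

For necessity, take $\B^t\B=\diag(M\I_{q-1},\I_{r-q+1})$ and let $M\to\infty$. By Lemma \ref{red}, one eigenvalue of $\bOm$ equals one and the others tend to infinity almost surely. In (\ref{mix}) we may thus use a diagonal $\bTh$, independent of $\W$, that tends to $\diag(0,\ldots,0,q)$. Let $\ell_*$ be the smallest eigenvalue of $\W$ and let $\la=\la_b(\W_{\bTh})$. The arithmetic--geometric mean inequality gives
$$
\frac qm\la-G_b(\W_{\bTh})\geq\frac qm\la-q\log\Big(1+\frac\la{\ell_*}\Big)\geq-q\log\Big(1+\frac m{\ell_*}\Big).
$$
The last expression is integrable, so Fatou's lemma applies. If $b\geq1$, then $\la\to\infty$ and hence $\Delta\to\infty$. If $b<1$, put $s=b/(1-b)$. The left side then tends to $s/\{m(\W^{-1})_{qq}\}-\log(1+s)$, where $1/(\W^{-1})_{qq}\sim\chi^2_{m-q+1}$. The mean of this limit is positive when $b>b_L$. \qed

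The two proofs also show that, for $m\geq25$ and $b_L<b<b_U$, the risk difference takes both signs.

\subsection{An explicit condition and its asymptotic sharpness}

Let $m>q$, so that $0<c\leq1$. Put $\Lambda(\be)=\be(1-c+c\be)/(1-\be)$. The relation $\la=m\Lambda(\be)$ is the equation of Marchenko and Pastur (1967) on the negative real axis. Define
\begin{align*}
\psi(\be,c)&=\Lambda(\be)-\int_0^\be s\,d\log\Lambda(s)\\
&=\frac\be{1-\be}-(1+c)\be+\log(1-\be)+\frac{1-c}c\log\Big(1+\frac{c\be}{1-c}\Big),
\end{align*}
where the last term is zero for $c=1$. The derivative in $\be$ is $(\Lambda-\be)\Lambda'/\Lambda$, which has the sign of $\be-c/(1+c)$. Since $\psi(0+,c)=0$ and $\psi(1-,c)=\infty$, there is a unique zero $\be_*(c)$ in $(0,1)$, and it exceeds $c/(1+c)$.

\begin{prp}\label{expl}
Let $m>q$.
\begin{itemize}
\item[\rm(1)] If $\be>c/(1+c)$, then $\Delta(b,\bSi)>q\psi(\be,c)$ for every $\bSi$. In particular, $\bde^{SH}(b)$ dominates $\bde^{EB}(b)$ whenever $b\geq q\be_*(c)$.
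\item[\rm(2)] If $m\to\infty$ and $q/m\to c_\infty\in(0,1]$, then $b_U/q\to\be_*(c_\infty)$.
\end{itemize}
\end{prp}

\pf (1) Put $\la^*=m\Lambda(\be)$, so that $q/m>b/\la^*$. From (\ref{var}) and $\log s\leq s-1$,
$$
D(b,\bTh)\geq\Big(\frac qm-\frac b{\la^*}\Big)E[\la_b(\W_{\bTh})-\la^*]+q\Lambda(\be)-E[\log\det(\I_q+\la^*\W^{-1}\bTh)].
$$
By Lemmas \ref{conc} and \ref{mom},
$$
E[\la_b(\W_{\bTh})]\geq E[\la_b(\W)]=mxE[z]\geq x(m-a)>\la^*,
$$
so the first term is positive. The expected log-determinant is concave and orthogonally invariant in $\bTh$. It is therefore at most its value at $\I_q$, namely
\begin{equation}\label{ld}
q\int_0^{\la^*}\bar\be(\la)\frac{d\la}\la,\qquad \bar\be(\la)=\frac1qE[\tr\la(\W+\la\I_q)^{-1}].
\end{equation}
Apply Lemma \ref{SH} to $\W$ with $\phi_i=\ell_iu_i$, where now $\la$ in $u_i=\la/(\ell_i+\la)$ is a constant. Jensen's inequality gives
$$
\la q(1-\bar\be)=E[(m-q-1)s_1+s_1^2+s_2]\geq q\bar\be\{m-q-1+(q+1)\bar\be\}.
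$$
This says that $\la\geq m\Lambda(\bar\be(\la))$. As $\Lambda$ is increasing, $\bar\be(m\Lambda(s))\leq s$. So (\ref{ld}) is at most $q\int_0^\be s\,d\log\Lambda(s)$, and (1) follows from (\ref{mix}).

(2) Let $\Lambda$ now be formed with $c_\infty$, and fix $\be$. Lemma \ref{mom} gives $E[z]-\mu\to0$ and $E[(\mu-z)_+^2]\to0$. Hence $\la_{q\be}(\W)/m\to\Lambda(\be)$ in mean. By (\ref{der}) and integration by parts,
$$
G_{q\be}=q\int_0^\be\log(\la_{q\be}/\la_{qs})\,ds .
$$
The integrand is nonnegative, so Fatou's lemma gives $\limsup D(q\be,\I_q)/q\leq\psi(\be,c_\infty)$. Thus eventually $b_U>q\be$ if $\be<\be_*(c_\infty)$. By (1), eventually $b_U\leq q\be$ if $\be>\be_*(c_\infty)$. \qed

The condition in (1) is always strictly weaker than (\ref{old}). Indeed, $\log(1+s)\geq s-s^2/2$ for $s\geq0$ implies
$$
\psi(\be,c)\geq\{(1-c)x-\log(1+x)\}+c\be^2\Big\{\frac1{1-\be}-\frac1{2(1-c)}\Big\}.
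$$
At $\be=6c/(3+2c)>c$, the first term is nonnegative by (\ref{pade}) and the second is positive. Table \ref{tab} compares the two conditions. Since $\psi(0.74,c)\geq\psi(0.74,1)>0$, every constant $b\geq0.74q$ gives dominance for all $m>q$.

\begin{table}[htb]
\centering
\caption{Values of $b/q$ above which dominance is guaranteed, to three decimals.}\label{tab}
\medskip
\begin{tabular}{lcccccc}
\hline
$c$&0.10&0.25&0.50&0.75&0.90&1.00\\
\hline
Condition (\ref{old})&0.188&0.429&0.750&none&none&none\\
$\be_*(c)$&0.171&0.347&0.528&0.642&0.697&0.738\\
\hline
\end{tabular}
\end{table}

\subsection{Data-dependent tuning parameters}

Let $\hat b=\hat b(\S)$ be measurable and bounded away from $q$, with $\hat b\geq b$ for a constant $b=q\be>0$.

\begin{prp}\label{data}
Let $m>q$.
\begin{itemize}
\item[\rm(1)] If $\be\geq c$ and $\hat b(\S+t\H\H^t)$ is nondecreasing in $t$, then $\Delta(\hat b,\bSi)\geq\Delta(b,\bSi)$.
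\item[\rm(2)] If $\be\geq c/(1+c)$, then $\Delta(\hat b,\bSi)\geq\Delta(b,\bSi)-2/(m\be^2)$, with no further condition on $\hat b$.
\end{itemize}
\end{prp}

\pf We condition on $\Q$ throughout.

(1) Write $\A=\A_0+t\I_q$ with $t=\ell_q$, and put $k=m-q-1$. Given $\A_0$, the density $f(t)$ of $t$ is proportional to $\prod_i\ell_i^{k/2}e^{-\theta t/2}$. Each set $\{t:\hat b>s\}$ is empty or an upper half-line, and
$$
\Psi_{\hat b}-\Psi_b=\int_b^q1\{\hat b>s\}\frac{\partial\Psi_s}{\partial s}\,ds .
$$
Fubini's theorem applies, since both terms of (\ref{Psi}) are increasing in $b$ and integrable. It therefore suffices to prove that
\begin{equation}\label{ray}
\int_{t_0}^\infty\frac{\partial\Psi_b}{\partial b}f\,dt\geq0\qquad\text{for all constants }b\geq qc,\ t_0\geq0 .
\end{equation}

Let primes denote derivatives in $t$, and put $K=(bs_3-s_2^2)/V^2$, so that $0\leq K\leq s_2/V$. From (\ref{der}), $\la'=s_2/V$ and $\la u_i'=\la'v_i-u_i^2$. Hence $\la V'=-2\la\sum_iu_iu_i'=2KV$, and
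\begin{equation}\label{ibp}
m\frac{\partial\Psi_b}{\partial b}f=\frac{\theta\la-mb}Vf=-2\Big(\frac{\la f}V\Big)'+\frac fV\Big\{kT+\frac{2s_2}V-4K-mb\Big\}.
\end{equation}
By Lemma \ref{ineq}(1), $\la/V$ is at most a constant multiple of $\tr\A$. So $\la f/V\to0$ as $t\to\infty$, and the first term on the right has a nonnegative integral over $(t_0,\infty)$.

Let $Y$ take the value $1-u_i$ with probability $u_i/b$. It has mean $\bar Y=V/b$ and variance $K\bar Y^2$, and $Y\leq q-b$. Thus
$$
\frac Tb=E\Big[\frac1Y\Big]=\frac1{\bar Y}+E\Big[\frac{(Y-\bar Y)^2}{\bar Y^2Y}\Big]\geq\frac1{1-\be}+\frac K{q-b}.
$$
Since $\be\geq c$, we have $k\geq m(1-\be)$. Therefore $kT\geq mb+m\be K\geq mb+2K$. The braces in (\ref{ibp}) are nonnegative, which proves (\ref{ray}).

(2) Redefine $y=\theta\la_b/(mb)$, and write $\la_{\hat b}=(1+s)\la_b$ with $s\geq0$. Then
$$
\Psi_{\hat b}-\Psi_b=bys-\sum_i\log(1+su_i)\geq q\{y\be s-\log(1+\be s)\}.
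$$
This is nonnegative if $y\geq1$. If $y<1$, it is at least $q(1-y+\log y)\geq-q(1-y)\log(1/y)$.

We use the ordering argument of Sheena and Takemura (1992). Given the eigenvalues of $\A$, its eigenvectors have Haar density proportional to $\exp(-\sum_i\ell_i\h_i^t\bOm^{-1}\h_i/2)$. Exchanging $\h_i$ and $\h_j$ shows that the conditional mean of $\h_i^t\bOm^{-1}\h_i$ is nondecreasing in $i$. These means sum to $\theta$.

Take $\phi_i=\ell_iu_if(y)$ with $f(y)=\min\{(\log(1/y))_+,M\}$. The $\phi_i$ are nonincreasing in $i$. By Chebyshev's sum inequality, the left side of Lemma \ref{SH} is at most $E[\theta\sum_i\phi_i/q]=mb(1-\be)E[yf]$. By (\ref{field}), the right side is $E[b(m-\alpha)f+2\xi yf']$. Since $\alpha\leq a$, $\xi\leq\max_iu_i\leq b\rho$ and $y|f'|\leq1$, we obtain
$$
E[\{m-a-m(1-\be)y\}f(y)]\leq2\rho .
$$
The assumption on $\be$ gives $m(1-\be)\leq m-a$, and $\nu\leq m$ gives $m-a\geq m\be$. Letting $M\to\infty$, we conclude that
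$$
qE[(1-y)_+\log(1/y)]\leq\frac{2q\rho}{m-a}\leq\frac2{m\be^2},
$$
which proves (2). \qed

The monotonicity in (1) holds when $\sum_i\partial\hat b/\partial\ell_i\geq0$. Under that condition, dominance follows from $\hat b\geq q\max\{\be_*(c),c\}$. For $q\geq2$, this strictly extends Propositions 3.1 and 3.4 of Tsukuma (2016). When $m\geq25$, the lower bound may be replaced by $\max(b_U,qc)$.

Part (2) shows that monotonicity is asymptotically unnecessary. In the setting of Proposition \ref{expl}(2), fix any $\be>\be_*(c_\infty)$. Then for all large $m$, every $\hat b\geq q\be$ gives dominance. For arbitrary $m>q$, every $\hat b\geq0.8q$ gives dominance, because $q\psi(0.8,c)\geq2(2.4-\log5)>1.58$, whereas $2/(0.64m)<1.05$.

Finally, $\bde^{EB}$ is inadmissible even where $\bde^{SH}$ fails to improve on it. This follows from the method of Dey and Srinivasan (1985).

\begin{prp}
Let $k_i=(q+1-2i)_+/m$ and $d_i=k_i/(1+k_i)$. For every $m\geq q$ and every measurable $\hat b$ bounded away from $0$ and $q$, the risk of
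$$
\bde^{EB}(\hat b)-m^{-1}\H\,\diag(d_1\ell_1,\ldots,d_q\ell_q)\H^t
$$
is smaller than that of $\bde^{EB}(\hat b)$ by at least $\sum_i\{k_i-\log(1+k_i)\}>0$.
\end{prp}

\pf For $j>i$ we have $(d_i\ell_i-d_j\ell_j)/(\ell_i-\ell_j)\geq d_i$. By Lemma \ref{SH}, the expected trace term falls by at least $\sum_id_i(m+q+1-2i)/m=\sum_ik_i$. The logarithmic term rises by
$$
-\sum_i\log\{1-d_i\ell_i/(\ell_i+\la_{\hat b})\}\leq\sum_i\log(1+k_i).
$$
The difference is positive because $k_1>0$. \qed

\section{Concluding remarks}\label{sec4}

For $p=r>n$, Tsukuma (2016, Proposition 3.2) improves $\bde^{SH}(b)$ further by replacing $\S/p$ with estimators of the James--Stein and Stein types. The risk differences in those steps do not involve $b$. His modified estimators therefore dominate $\bde^{EB}(b)$ under each of our conditions for the dominance of $\bde^{SH}(b)$.

The assumption $m\geq25$ is used only in Lemma \ref{num} and in the first step of the proof of Proposition \ref{main}. For the finitely many pairs $2\leq q\leq m\leq24$, we have not determined the exact range of $b$ in which $\bde^{SH}(b)$ dominates. Proposition \ref{rev} covers these pairs, and Propositions \ref{expl}(1) and \ref{data} cover those with $m>q$.

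All comparisons here are between estimators with the same tuning parameter. The choice of that parameter, which governs the estimate on the null space of $\S$, is a separate problem.

\section*{References}
\begin{list}{}{\leftmargin=2em\itemindent=-2em\itemsep=1pt}
\item Chatterjee, S. (2007). Stein's method for concentration inequalities. {\it Probab. Theory Related Fields} {\bf 138}, 305--321.
\item Ch\'etelat, D. and Wells, M.T. (2016). Improved second order estimation in the singular multivariate normal model. {\it J. Multivariate Anal.} {\bf 147}, 1--19.
\item Dey, D.K. and Srinivasan, C. (1985). Estimation of a covariance matrix under Stein's loss. {\it Ann. Statist.} {\bf 13}, 1581--1591.
\item Haddouche, A.M. and Lu, W. (2021). A unified approach for covariance matrix estimation under Stein loss. arXiv:2103.11147.
\item Haff, L.R. (1980). Empirical Bayes estimation of the multivariate normal covariance matrix. {\it Ann. Statist.} {\bf 8}, 586--597.
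\item James, W. and Stein, C. (1961). Estimation with quadratic loss. {\it Proc. Fourth Berkeley Symp. Math. Statist. Probab.} {\bf 1}, 361--379.
\item Konno, Y. (2009). Shrinkage estimators for large covariance matrices in multivariate real and complex normal distributions under an invariant quadratic loss. {\it J. Multivariate Anal.} {\bf 100}, 2237--2253.
\item Ledoit, O. and Wolf, M. (2018). Optimal estimation of a large-dimensional covariance matrix under Stein's loss. {\it Bernoulli} {\bf 24}, 3791--3832.
\item Marchenko, V.A. and Pastur, L.A. (1967). Distribution of eigenvalues for some sets of random matrices. {\it Math. USSR Sbornik} {\bf 1}, 457--483.
\item Sheena, Y. (1995). Unbiased estimator of risk for an orthogonally invariant estimator of a covariance matrix. {\it J. Japan Statist. Soc.} {\bf 25}, 35--48.
\item Sheena, Y. and Takemura, A. (1992). Inadmissibility of non-order-preserving orthogonally invariant estimators of the covariance matrix in the case of Stein's loss. {\it J. Multivariate Anal.} {\bf 41}, 117--131.
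\item Tsukuma, H. (2016). Estimation of a high-dimensional covariance matrix with the Stein loss. {\it J. Multivariate Anal.} {\bf 148}, 1--17. arXiv:1506.00748.
\end{list}

\end{document}
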